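# Logarithmic lower bounds for learning interaction kernels from one particle of a finite system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the interaction kernel of $N$ Brownian particles on the line can be recovered from the trajectory of one of them on $[0,T]$. The confinement is quadratic and known, and the initial positions are independent standard Gaussians. The unknown potential is even and compactly supported, and its derivative, the kernel, lies in a ball of $C^s$ with $s\ge3$ an integer. We prove that, for large $T$, every estimator has worst-case error at least $c(\log T)^{-3s/2}$, with $c$ independent of $N\ge2$. This holds even if $N$ is known and the trajectory is observed continuously. For fixed $N$ the lower bound improves to order $(\log T\log\log T)^{-s}$, which we show to be optimal up to a power of $\log\log T$ when the ball has small radius. The proof rests on an explicit example: for a potential that oscillates periodically in the logarithm of the distance, a change of sign is almost undone by dilating the hidden particles about the observed one.

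## 1 Introduction

When all the particles of an interacting system are observed, the interaction kernel can be learned at polynomial rates under a coercivity condition [10, 17]. When only one particle is observed, most results are parametric [13, 15]. Pavliotis and Zanoni [14] go further by expanding the kernel $W'$ in the orthogonal polynomials of the mean-field invariant density $\rho$, up to degree $K$. Their main theorem [14, Section 3.2] has the form

$$
\mathbb E\|\widehat W'-W'\|_{L^2(\rho)}\le C(K)\big(T^{-1/2}+N^{-1/2}\big)+e(K), \tag{1.1}
$$

where $e(K)$ collects the truncation errors and the growth of $C(K)$ is not quantified.

In the mean-field limit the problem is a deconvolution, and logarithmic lower bounds are known. They were proved for independent samples from the invariant law by Belomestny, Pilipauskaitė and Podolskij [4, Theorem 5.1], and for independent copies of the McKean SDE by Belomestny, Podolskij and Zhou [5, Section 4]. Polynomial rates hold under a condition linking the Fourier transforms of $W'$ and $\rho$ [1].

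These lower bounds do not apply to a finite system observed for a long time. There the force on the observed particle fluctuates, and the fluctuations depend on $W'$ itself rather than on $W'*\rho$. The estimator of [14] discards this information, so one might hope that a method using the whole trajectory converges polynomially. The purpose of this paper is to show that none does, for any system size.

We use the confinement and the diffusion coefficient of the experiments in [14]:

$$
dX^{(n)}_t=-X^{(n)}_t\,dt-\frac1N\sum_{i=1}^NW'(X^{(n)}_t-X^{(i)}_t)\,dt+\sqrt2\,dB^{(n)}_t,\qquad X_0\sim\gamma^{\otimes N}. \tag{1.2}
$$

Here $\gamma$ is the standard Gaussian law, with density $g$. We observe $Y=X^{(1)}$ and write $P^W_T$ for the law of $(Y_t)_{t\le T}$.

**Assumption 1.1.** An integer $s\ge3$ and a radius $R\in(0,1/4]$ are fixed. The unknown potential belongs to the set $\mathcal W$ of even $C^{s+1}$ functions that are supported in $[-1,1]$ and satisfy $\max_{j\le s+1}\|W^{(j)}\|_\infty\le R$.

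Since $\|W''\|_\infty\le1/4$, we are in the contractive regime, with uniform propagation of chaos and a unique mean-field invariant density $\rho_W$. The equation $\rho_W\propto g\,e^{-W*\rho_W}$ gives

$$
e^{-1/2}g\le\rho_W\le e^{1/2}g. \tag{1.3}
$$

We study the minimax risk

$$
\mathcal R(T,N)=\inf_{\widehat W'}\sup_{W\in\mathcal W}\mathbb E\|\widehat W'-W'\|_{L^2(\rho_W)},
$$

where the estimator may use $N$ and the whole path $(Y_t)_{t\le T}$.

A rapidly oscillating potential is not invisible at finite $N$, because its square does not average out (Remark 3.5). We therefore compare $W$ with $-W$, so that all effects of even order agree. To remove the effects of odd order, we need a transformation of the hidden particles that changes the sign of all pair interactions at once. If $W(x)$ oscillates like $\cos(k\log|x|)$, the dilation by $e^{\pi/k}$ about the observed particle does this.

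The main contributions are the following.

- We construct potentials $h$ and $-h$ whose kernels are at distance of order $k^{-s}$. Distinguishing them from one particle takes time at least $\exp(ck/\sqrt N)$, and at least $\exp(ck^{2/3})$ whatever $N$ is, up to a constant factor (Theorem 3.4 with $p=2$).
- We prove that, for large $T$ and all $N\ge2$,
$$
\mathcal R(T,N)\ge c\Big[\log T\,\Big(\log\log T+\sqrt{\min\{N,\log T\}}\Big)\Big]^{-s},
$$
and that the square root can be dropped when $N\ge T$ (Theorem 3.6). We know of no earlier logarithmic lower bound for this observation scheme at fixed $N$.
- For small $R$ we give an upper bound $C(\log\log T/\log T)^s$ (Theorem 4.4). In that case $\mathcal R(T,N)=(\log T)^{-s+o(1)}$ for every fixed $N\ge2$, and low-frequency samples already attain the exponent.

Several of our tools are borrowed. Complex dilation comes from spectral theory [3], and the count of labels in Lemma 3.1 is in the spirit of Jabin and Wang [7]. The entropy identity for the projected drift is used as in Lacker [8]. Lemma 3.2 combines the convexity approach to filter stability [16] with Langevin dynamics on path space [6]. The result is a statistical relative of Mandache's exponential instability [11], although our pair is explicit and does not come from a metric entropy count.

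**Outline.** Section 2 introduces the potentials and proves the cancellation estimate. Section 3 compares the laws of the observed particle and derives the lower bound. Section 4 shows that the exponent is sharp, and Section 5 lists what remains open. Unless indicated otherwise, the constants $c,C$ and the meaning of "large" depend only on $s$ and $R$.

## 2 Log-periodic interaction potentials

For an even potential $W$, set

$$
G_W(x)=\frac1N\sum_{i<j}W(x_i-x_j),\qquad \Phi_W=\tfrac12\mathcal LG_W-\tfrac14|\nabla G_W|^2,\qquad \mathcal L=\Delta-x\cdot\nabla .
$$

The drift in (1.2) is $-x-\nabla G_W(x)$. Since $\sum_{i<j}(\xi_i-\xi_j)^2\le N|\xi|^2$, we have $\|\nabla^2G_W\|\le\|W''\|_\infty$. Moreover,

$$
\mathcal LG_W=G_{2W''-xW'},\qquad |\nabla G_W|^2=\frac1{N^2}\sum_i\sum_{j,j'\ne i}W'(x_i-x_j)W'(x_i-x_{j'}). \tag{2.1}
$$

For real parameters $2\le p\le k$ and a small constant $a>0$, define

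$$
h(x)=a\,k^{-s-1}\,|x|^{s+2}\,e^{-|2x|^p}\cos(k\log|x|),\qquad h(0)=0. \tag{2.2}
$$

We also fix an even smooth cutoff $\chi$, supported in $[-1,1]$ and equal to $1$ on $[-3/4,3/4]$.

An *elementary wave* of charge $\varepsilon\in\{-1,1\}$ is a function

$$
u(x)=(\operatorname{sgn}x)^{\eta}\,|x|^{\mathrm i\varepsilon k}A(|x|),\qquad \eta\in\{0,1\},
$$

where $A$ is holomorphic in the sector $|\arg z|<1/p$ and $|A(z)|\le e^{-|z|^2}$ there. A *wave* is the average of two elementary waves. In particular, waves are bounded by $1$.

**Lemma 2.1.** There is $a=a(s,R)>0$ such that, for all $2\le p\le k$ and $N\ge2$:

1. $\max_{j\le s+1}\|h^{(j)}\|_\infty\le R$, $\ \chi h\in\mathcal W$, and $|h(x)|+|h'(x)|\le e^{-|2x|^p/2}$;
2. $k^2h$, $k^2h'$ and $k^2(2h''-xh')$ are waves;
3. for $W=\pm h$, the Hessians of $G_W$ and $\Phi_W$ have norm at most $1/20$, and their gradients have norm at most $\sqrt N$.

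Moreover, $\|h'\|_{L^2(1/8,1/4)}\ge ck^{-s}$ for large $k$.

*Proof.* Put $w=(2z)^p$. By induction, for $j\le s+1$ the $j$-th derivative of $z^{s+2\pm\mathrm ik}e^{-w}$ is

$$
z^{\pm\mathrm ik}\,z^{s+2-j}\,Q^\pm_j(w)\,e^{-w},
$$

where $Q_j^\pm$ is a polynomial of degree $j$ with coefficients bounded by $Ck^j$. This uses $p\le k$. Hence $h\in C^{s+1}$ and

$$
(1+|x|)\,|h^{(j)}(x)|\le Ca\,k^{j-s-1}e^{-|2x|^p/2},\qquad j\le s+1, \tag{2.3}
$$

which gives (1).

In the sector we have $\operatorname{Re}w\ge|w|/2$, $\ |z|\le1+|w|$ and $|w|\ge4|z|^2-1$. Therefore

$$
(1+|z|)\,|z^{s+2-j}Q^\pm_j(w)e^{-w}|\le Ck^je^{-|z|^2}.
$$

Since $k^{2+j-s-1}\le1$ for $j\le2$, this gives (2).

By (2.1), $G_W$ and $\Phi_W$ are sums of functions of two coordinates with weight $N^{-1}$ and of at most three coordinates with weight $N^{-2}$. By (2.3) and $s+1\ge4$, these functions have first and second derivatives bounded by $Ca$. Each coordinate occurs in at most $N$ terms of the first kind and $3N^2$ of the second. So the partial derivatives and the Hessian norms are at most $Ca$, which gives (3).

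Finally, on $[1/8,1/4]$ we have $p(2x)^p\le1$, and so

$$
h'(x)=-ak^{-s}x^{s+1}e^{-(2x)^p}\sin(k\log x)+O(k^{-s-1}).
$$

The last claim follows because $\int_{1/8}^{1/4}\sin^2(k\log x)\,dx\to1/16$. ∎

### 2.1 Cancellation analysis for products of waves

The next lemma exploits the dilation symmetry by making the dilation factor complex.

**Lemma 2.2.** Let $Z\sim\mathcal N(0,\Sigma)$ be nondegenerate in $\mathbb R^n$, and let $Q(y)=y^\top\Sigma^{-1}y$. Let $F(\xi)=\prod_{l=1}^mu_l(e_l\cdot\xi)$, where the vectors $e_l$ are nonzero and the $u_l$ are elementary waves whose charges have sum $\kappa\ne0$. Then, for $y\in\mathbb R^n$ and $0<\theta\le1/(2p)$,

$$
|\mathbb EF(Z-y)|\le2^{n/2}\exp\big(\theta^2Q(y)-k\theta\big).
$$

*Proof.* Let $g_\Sigma$ be the density of $Z$. For $\lambda>0$, a change of variables gives

$$
\mathbb EF(Z-y)=\lambda^{n+\mathrm i\kappa k}\int\prod_{l}\Big[\operatorname{sgn}(e_l\cdot\xi)^{\eta_l}|e_l\cdot\xi|^{\mathrm i\varepsilon_lk}A_l(\lambda|e_l\cdot\xi|)\Big]\,g_\Sigma(\lambda\xi+y)\,d\xi .
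$$

The right side is holomorphic in $|\arg\lambda|<1/p$, because the $A_l$ are bounded and $\operatorname{Re}\lambda^2>0$ there. So the identity holds in the whole sector.

Take $\lambda=e^{\mathrm i\theta\operatorname{sgn}\kappa}$. The prefactor has modulus at most $e^{-k\theta}$, and the product has modulus at most $1$. Completing the square,

$$
\operatorname{Re}Q(\lambda\xi+y)=\cos2\theta\;Q\Big(\xi+\frac{\cos\theta}{\cos2\theta}\,y\Big)-\frac{\sin^2\theta}{\cos2\theta}\,Q(y).
$$

Hence

$$
\int|g_\Sigma(\lambda\xi+y)|\,d\xi=(\cos2\theta)^{-n/2}\exp\Big(\frac{\sin^2\theta}{2\cos2\theta}Q(y)\Big),
$$

and $\cos2\theta\ge1/2$ concludes the proof. ∎

For an elementary wave $u$, Lemma 2.2 with $n=m=1$ and $\theta=1/(2p)$ gives $|\mathbb Eu(Z-y)|\le\sqrt2\,e^{y^2/16-k/(2p)}$ for $Z\sim\gamma$. We also have $|\mathbb Eu(Z-y)|\le\mathbb Ee^{-(Z-y)^2}=3^{-1/2}e^{-y^2/3}$. Taking the geometric mean, every wave satisfies

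$$
\|u*g\|_\infty\le\delta:=e^{-k/(4p)}. \tag{2.4}
$$

Let $\mathbb E_0$ denote expectation for (1.2) with $W=0$. The particles are then independent stationary Ornstein–Uhlenbeck processes with covariance $e^{-|t-t'|}$.

**Proposition 2.3.** Let $F=\prod_{l=1}^mu_l\big(X^{(i_l)}_{t_l}-X^{(j_l)}_{t_l}\big)$, where the $u_l$ are waves, $i_l\ne j_l$, and the times are arbitrary. Let $v$ be the number of distinct labels among the $i_l,j_l$. Then:

1. $|\mathbb E_0[F\mid Y]|\le\delta^{(v-m)_+}$;
2. if $m$ is odd, $\ \|\mathbb E_0[F\mid Y]\|_{L^2}\le4^m\exp\big(-k/(2p+3\sqrt v)\big)$.

*Proof.* (1) The multigraph with edges $\{i_l,j_l\}$ has $v$ vertices and $m$ edges, so at least $v-m$ of its components are trees. Each tree has at least two leaves. Choose in each one a leaf different from the label $1$. A chosen particle occurs in exactly one factor, and no factor contains two of them. Integrating out these particles gives a factor at most $\delta$ for each, by (2.4).

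(2) The product $F$ is an average of products of $m$ elementary waves. Each of these has odd, hence nonzero, total charge, so it suffices to treat one of them.

List the $n\le2m$ distinct pairs $(j,t)$ with $j\neq1$ that occur in $F$. Set $Z_{(j,t)}=X^{(j)}_t$ and $y_{(j,t)}=Y_t$. The vector $Z$ is a nondegenerate Gaussian independent of $Y$, and the argument of each wave is a nonzero linear form in $Z-y$. Lemma 2.2 with $\theta=1/(2p+3\sqrt v)$ gives

$$
|\mathbb E_0[F\mid Y]|\le2^{n/2}e^{\theta^2Q(y)-k\theta}.
$$

The covariance of $Z$ has $r\le v$ diagonal blocks, one for each hidden particle, of sizes $n_j$. Accordingly $Q(y)=\sum_jQ_j$. Since $Y$ has the same law as a hidden particle, $Q_j$ is chi-squared with $n_j$ degrees of freedom. By Hölder's inequality and $4r\theta^2\le1/2$,

$$
\mathbb E_0e^{2\theta^2Q(y)}\le\prod_j\big(\mathbb E_0e^{2r\theta^2Q_j}\big)^{1/r}=(1-4r\theta^2)^{-n/(2r)}\le2^{n/2}.
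$$

The $L^2$ norm is thus at most $2^{3n/4}e^{-k\theta}\le4^me^{-k\theta}$. ∎

## 3 The law of the observed particle

All potentials in this section are even and $C^2$, with $W$, $(1+|x|)W'$ and $W''$ bounded. By Girsanov's theorem and Itô's formula, the law of the full system on $[0,t]$ has density $e^{H^W_t(X)}$ with respect to the system with $W=0$, where

$$
H^W_t(x)=\tfrac12G_W(x_0)-\tfrac12G_W(x_t)+\int_0^t\Phi_W(x_r)\,dr. \tag{3.1}
$$

Let $Z$ be a stationary Ornstein–Uhlenbeck process in $\mathbb R^{N-1}$. For a continuous path $y$, define

$$
b^W_t(y)=\frac{\mathbb E\big[\partial_1G_W(y_t,Z_t)\,e^{H^W_t(y,Z)}\big]}{\mathbb E\big[e^{H^W_t(y,Z)}\big]}.
$$

By Bayes' formula, $b_t^W(Y)$ is the conditional expectation of $\partial_1G_W(X_t)$ given $(Y_r)_{r\le t}$. In its own filtration, $Y$ therefore solves $dY_t=-(Y_t+b^W_t(Y))\,dt+\sqrt2\,d\bar B_t$ for a Brownian motion $\bar B$. As $b^W$ is bounded, Girsanov's theorem gives the standard identity [9, Chapter 7], [8, Section 4]

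$$
\mathrm{KL}(P^W_T\,\|\,P^{\widetilde W}_T)=\frac14\int_0^T\mathbb E_W\big|b^W_t(Y)-b^{\widetilde W}_t(Y)\big|^2dt. \tag{3.2}
$$

We set

$$
\Gamma=\frac{k}{p+\min\{\sqrt N,\,k^{1/3}\}}
$$

and first compare $h$ with $-h$ on a time window of length $k$.

**Lemma 3.1.** If $k$ is large and $N\le\delta^{-1/2}$, then

$$
\mathrm{KL}(P^h_k\,\|\,P^{-h}_k)\le2e^{-2\Gamma/9}\qquad\text{and}\qquad\int e^{\pm3G_h}\,d\gamma^{\otimes N}\le\frac32 .
$$

*Proof.* Write $H_k^{\pm h}(X)=\pm S-U$, where

$$
S=\tfrac12G_h(X_0)-\tfrac12G_h(X_k)+\tfrac12\int_0^k\mathcal LG_h(X_t)\,dt,\qquad U=\tfrac14\int_0^k|\nabla G_h(X_t)|^2dt.
$$

Both variables are bounded, so the density of $P_k^{\pm h}$ with respect to $P_k^0$ is

$$
\Lambda^\pm=\sum_{\alpha,\beta\ge0}\frac{(\pm1)^\alpha(-1)^\beta}{\alpha!\,\beta!}\,\mathbb E_0[S^\alpha U^\beta\mid Y].
$$

By (2.1) and Lemma 2.1(2), $NS$ is a sum over pairs of labels of mixtures of waves, each mixture having total absolute weight at most $(1+k/2)k^{-2}\le k^{-1}$. Likewise, $N^2U$ is a sum over triples of labels of mixtures of products of two waves, with weight at most $k^{-2}$.

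Put $m=\alpha+2\beta$. Then $S^\alpha U^\beta$ is a sum over assignments of labels to $m+\alpha+\beta$ slots. Each assignment contributes a mixture of products as in Proposition 2.3, with $m$ factors and weight at most $(Nk)^{-m}$.

At most $(eN/v)^vv^{m+\alpha+\beta}$ assignments use exactly $v$ labels, and $v\le\min\{N,2m\}$. So the total weight in $\Lambda^\pm$ of the products with given $m\ge1$ and $v$ is at most

$$
k^{-m}e^v\Big(\frac Nv\Big)^{v-m}\sum_{\alpha,\beta}\frac{v^{\alpha+\beta}}{\alpha!\,\beta!}\le\Big(\frac{e^6}k\Big)^mN^{(v-m)_+}. \tag{3.3}
$$

Proposition 2.3(1) and $N\delta\le1$ now give $|\Lambda^\pm-1|\le\sum_{m\ge1}2m(e^6/k)^m\le1/2$. The same computation with $S=3G_h(X_0)$ and $U=0$ proves the second claim.

Only odd $\alpha$, that is, odd $m$, contribute to $\Lambda^+-\Lambda^-$. For these terms we use the geometric mean of the two bounds in Proposition 2.3. Since $N\delta^{1/2}\le1$, (3.3) yields

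$$
\|\Lambda^+-\Lambda^-\|_{L^2}\le\sum_{m\ge1}4m\Big(\frac{2e^6}k\Big)^me^{-E_m}\le\sum_{m\ge1}2^{-m}e^{-m-E_m},
\qquad E_m=\frac k{4p+6\sqrt{\min\{N,2m\}}}.
$$

If $\min\{N,m\}\le k^{2/3}$, then $E_m\ge\Gamma/9$. Otherwise $m>k^{2/3}\ge\Gamma$. Hence $\|\Lambda^+-\Lambda^-\|_{L^2}\le e^{-\Gamma/9}$.

The relative entropy is at most $\mathbb E_0[(\Lambda^+-\Lambda^-)^2/\Lambda^-]$, and $\Lambda^-\ge1/2$. ∎

The expansion does not control exponentially long windows. To reach them, we show that the conditional drift forgets the remote past, uniformly in $N$ and in the observed path.

**Lemma 3.2.** For $W=\pm h$, $0<\ell\le t$ and every continuous path $y$,

$$
\big|b^W_t(y)-b^W_\ell(y_{t-\ell+\cdot})\big|\le40\,e^{-\ell/2}.
$$

*Proof.* Put $t_0=t-\ell$. By stationarity of $Z$, both quantities are expectations of $\partial_1G_W(y_t,Z_t)$ under tilts of the law of $Z$. The exponents are (3.1) on $[0,t]$ and its analogue on $[t_0,t]$.

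Replace the time integrals by left Riemann sums on a grid of mesh at most $1$ that contains $0,t_0,t$. By bounded convergence it suffices to prove the estimate for these sums. The exponents become $H(z)=\sum_rH_r(z_r)$ and $\widetilde H(z)=\sum_r\widetilde H_r(z_r)$, where $r$ runs over the grid.

Let $w_r$ be the Riemann weight of $r$, increased by $1$ if $r\in\{0,t_0,t\}$. By Lemma 2.1(3), $\nabla H_r$ and $\nabla\widetilde H_r$ are $(w_r/20)$-Lipschitz. We also have

$$
|\nabla H_r-\nabla\widetilde H_r|\le2w_r\sqrt N\,\mathbf 1_{r\le t_0},\qquad\sum_{r'}w_{r'}e^{-|r-r'|/2}\le4\sqrt e+3\le10 .
$$

Let $\Sigma=(e^{-|r-r'|}I)_{r,r'}$ be the covariance of $Z$ on the grid, and use the norm $\|z\|_*=\max_re^{-(t-r)/2}|z_r|$. Since $e^{-(t-r)/2}e^{-|r-r'|}\le e^{-|r-r'|/2}e^{-(t-r')/2}$, we obtain

$$
\|\Sigma(\nabla H(z)-\nabla H(z'))\|_*\le\tfrac12\|z-z'\|_*,\qquad\|\Sigma(\nabla H-\nabla\widetilde H)(z)\|_*\le20\sqrt N\,e^{-\ell/2}. \tag{3.4}
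$$

The diffusion

$$
d\zeta_\tau=\big(-\zeta_\tau+\Sigma\nabla H(\zeta_\tau)\big)\,d\tau+\sqrt{2\Sigma}\,dB_\tau
$$

has invariant law proportional to $e^H\,\mathcal N(0,\Sigma)$. By the first bound in (3.4), it contracts under synchronous coupling and so converges to that law. The same holds for the diffusion $\tilde\zeta$ built from $\widetilde H$.

Run both from the same point with the same noise. Then (3.4) and Grönwall's inequality give $\|\zeta_\tau-\tilde\zeta_\tau\|_*\le40\sqrt Ne^{-\ell/2}$ for all $\tau$. The function $z\mapsto\partial_1G_W(y_t,z_t)$ is bounded and $N^{-1/2}$-Lipschitz for $\|\cdot\|_*$, because $|h''|\le1$. Letting $\tau\to\infty$ proves the claim. ∎

Very large systems are handled by propagation of chaos.

**Lemma 3.3.** If $\|W''\|_\infty\le1/2$, then

$$
\mathrm{KL}(P^W_T\,\|\,P^0_T)\le T\big(N^{-1}\|W'\|_\infty^2+\|W'*g\|_\infty^2\big).
$$

*Proof.* Let $\bar X$ solve (1.2) with $W=0$, with the same noise and initial condition as $X$. Put $M=\|\nabla G_W\|_{L^2(\gamma^{\otimes N})}$. From

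$$
\tfrac d{dt}|X_t-\bar X_t|\le-\tfrac12|X_t-\bar X_t|+|\nabla G_W(\bar X_t)|
$$

we get $\|X_t-\bar X_t\|_{L^2}\le2M$, and hence $\|\nabla G_W(X_t)\|_{L^2}\le2M$. By Jensen's inequality and exchangeability,

$$
\mathbb E_W|b^W_t(Y)|^2\le4\int|\partial_1G_W|^2d\gamma^{\otimes N}\le4\big(N^{-1}\|W'\|^2_\infty+\|W'*g\|_\infty^2\big).
$$

Now apply (3.2). ∎

We can now show that the sign of $h$ stays hidden for a very long time.

**Theorem 3.4.** Let $h$ be given by (2.2), with $s\ge3$ an integer and $a$ as in Lemma 2.1. For large $k$, and all $p\in[2,k]$, $N\ge2$ and $T\ge1$,

$$
\mathrm{TV}(P^h_T,P^{-h}_T)\le C\sqrt T\,\exp\Big(-\frac1{18}\cdot\frac k{p+\min\{\sqrt N,k^{1/3}\}}\Big).
$$

*Proof.* If $N>\delta^{-1/2}$, Lemma 3.3 and (2.4) give $\mathrm{KL}(P_T^{\pm h}\|P_T^0)\le2T\delta^{1/2}\le2Te^{-\Gamma/9}$. Pinsker's inequality then proves the claim. So assume $N\le\delta^{-1/2}$.

We first bound the law $\mu_t$ of $X_t$ under $W=h$. The system is reversible with respect to $\pi\propto e^{-G_h}\gamma^{\otimes N}$. Put $f=d\pi/d\gamma^{\otimes N}$. The semigroup contracts $L^4(\pi)$, so $\|d\mu_t/d\pi\|_{L^4(\pi)}\le\|1/f\|_{L^4(\pi)}$. By the Cauchy–Schwarz inequality and Lemma 3.1,

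$$
\int\Big(\frac{d\mu_t}{d\gamma^{\otimes N}}\Big)^2d\gamma^{\otimes N}\le\|1/f\|_{L^4(\pi)}^2\|f\|_{L^2(\pi)}=\Big(\int e^{3G_h}d\gamma^{\otimes N}\int e^{-3G_h}d\gamma^{\otimes N}\Big)^{1/2}\le\frac32. \tag{3.5}
$$

Let $D_t=|b^h_t-b^{-h}_t|^2$, which is at most $1$. By (3.2) and Lemma 3.1, there is $\ell\in[k-1,k]$ with $\mathbb E_hD_\ell(Y)\le8e^{-2\Gamma/9}$.

Let $\psi(x)\in[0,1]$ be the expectation of $D_\ell(Y)$ when the system with $W=h$ starts from $x$. Then $\int\psi^2d\gamma^{\otimes N}\le\mathbb E_hD_\ell(Y)$. For $t\ge k$, Lemma 3.2, the Markov property and (3.5) give

$$
\mathbb E_hD_t(Y)\le2\int\psi\,d\mu_{t-\ell}+Ce^{-k}\le C\big(\mathbb E_hD_\ell(Y)\big)^{1/2}+Ce^{-k}\le Ce^{-\Gamma/9}.
$$

Insert this in (3.2), and use Lemma 3.1 for the part $t\le k$. We obtain $\mathrm{KL}(P_T^h\|P_T^{-h})\le CTe^{-\Gamma/9}$, and Pinsker's inequality completes the proof. ∎

**Remark 3.5.** At fixed $N$, the two laws are not close because the interaction is negligible. Take $N=2$ and $W\in\mathcal W$, and let $\xi\sim\mathcal N(0,2)$. At stationarity,

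$$
\mathbb EY^2-1=\frac{\mathbb E[(\xi^2-2)e^{-W(\xi)/2}]}{4\,\mathbb E e^{-W(\xi)/2}}.
$$

The numerators for $W$ and $-W$ add up to $2\mathbb E[(\xi^2-2)(\cosh(W(\xi)/2)-1)]\le-\frac14\mathbb EW(\xi)^2$. So at least one sign shifts the second moment by $c\|W\|_{L^2}^2$ or more, however fast $W$ oscillates. For $W=\chi h$ this shift is only polynomially small in $k$.

### 3.1 Lower bound for arbitrary estimators

Set $N_T=\min\{N,\log T\}$ if $N<T$, and $N_T=1$ if $N\ge T$.

**Theorem 3.6.** Consider the system (1.2) under Assumption 1.1. There are $c,T_0>0$, depending only on $s$ and $R$, such that for all $T\ge T_0$ and all $N\ge2$,

$$
\mathcal R(T,N)\ge c\Big[\log T\,\big(\log\log T+\sqrt{N_T}\big)\Big]^{-s}.
$$

In particular, $\inf_{N\ge2}\mathcal R(T,N)\ge2^{-s}c\,(\log T)^{-3s/2}$.

*Proof.* Put $L=\log T$ and choose

$$
k=108\,L\big(\log L+\sqrt{N_T}\big),\qquad p=3\log k,\qquad W_\pm=\pm\chi h\in\mathcal W.
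$$

For large $T$ we have $k\le216L^{3/2}\le L^2$, so $p\le6\log L$ and $k^{1/3}\le6\sqrt L$. Since $(3/2)^p\ge k$, Lemma 2.1(1) gives

$$
\|(h-\chi h)'\|_\infty\le Ce^{-k/2}. \tag{3.6}
$$

Suppose $N<T$. Then $\Gamma\ge18L$, and Theorem 3.4 gives $\mathrm{TV}(P_T^h,P_T^{-h})\le CT^{-1/2}$. Girsanov's theorem for the full system and (3.6) give

$$
\mathrm{KL}(P_T^{W_\pm}\,\|\,P_T^{\pm h})\le CNTe^{-k}\le CT^{-1}.
$$

Suppose $N\ge T$. Then Lemma 3.3, (2.4) and (3.6) give

$$
\mathrm{KL}(P_T^{W_\pm}\,\|\,P_T^0)\le C\big(k^{-4}+T\delta^2+Te^{-k}\big),\qquad\delta^2\le T^{-9}.
$$

In both cases $\mathrm{TV}(P_T^{W_+},P_T^{W_-})\le1/2$ for large $T$, uniformly in $N$. Integrating the triangle inequality against the minimum of the two laws, every estimator satisfies

$$
\sum_\pm\mathbb E_{W_\pm}\|\widehat W'-W_\pm'\|_{L^2(\gamma)}\ge\tfrac12\|W_+'-W_-'\|_{L^2(\gamma)}\ge ck^{-s},
$$

where the last step uses Lemma 2.1. By (1.3), this proves the theorem. ∎

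The theorem limits every bound of the type (1.1), including bounds with no term in $N$.

**Corollary 3.7.** Under Assumption 1.1, fix $N\ge2$. Suppose that $M\ge1$ and $\epsilon>0$ satisfy $\mathcal R(T,N)\le MT^{-1/2}+\epsilon$ for all $T\ge1$. If $\epsilon$ is small enough, depending on $s,R,N$, then

$$
M\ge\exp\Big(\frac{c_N\,\epsilon^{-1/s}}{\log(1/\epsilon)}\Big).
$$

The same conclusion, with constants depending only on $s,R$, holds if $\mathcal R(T,N)\le M(T^{-1/2}+N^{-1/2})+\epsilon$ for all $T$ and $N$.

*Proof.* Take $T=(M/\epsilon)^2$, and $N=\lceil T\rceil$ in the second case. Theorem 3.6 gives $3\epsilon\ge c_N(\log T\log\log T)^{-s}$. Hence $\log T\ge c_N\epsilon^{-1/s}/\log(1/\epsilon)$. It remains to use $\log T=2\log M+2\log(1/\epsilon)$. ∎

For example, suppose that some family of estimators satisfies (1.1) uniformly on $\mathcal W$ with $e(K)=O(K^{-s})$. Then $C(K)\ge\exp(cK/\log K)$ for large $K$, whatever basis or orthogonalization procedure is used.

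**Remark 3.8.** The factor $\log\log T$ in our bound comes from the compact support. If the support condition is removed from Assumption 1.1, we can use $\pm h$ directly, with $p=2$ and $k=54\sqrt N\log T$. Then $\Gamma\ge18\log T$, and the same proof gives the lower bound $c(\sqrt N\log T)^{-s}$.

## 4 Sharpness of the exponent

To calibrate Theorem 3.6, we construct an estimator that uses only $N$ and the empirical distribution of the samples. The extrapolation step follows the idea of Meister [12] for deconvolving compactly supported densities.

For $W\in\mathcal W$ and $n\le N$, define the probability measure

$$
\pi_n(dx)=Z_n^{-1}\exp\Big(-\frac1N\sum_{i<j\le n}W(x_i-x_j)\Big)\gamma^{\otimes n}(dx),\qquad Z_0=Z_1=1 .
$$

Adding a particle changes the exponent by at most $R$. Hence $|\log(Z_n/Z_{n-1})|\le R$, and the one- and two-particle marginals of $\pi_n$ are bounded by $Cg$ and $Cg\otimes g$. By the Bakry–Émery criterion [2], $\operatorname{Var}_{\pi_n}F\le2\int|\nabla F|^2d\pi_n$.

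Let $q_W$ be the one-particle marginal of the invariant law $\pi_N$, and set

$$
\varphi_W=(N-1)\frac{Z_{N-2}}{Z_N}\big(e^{-W/N}-1\big).
$$

This function is supported in $[-1,1]$ and bounded in $C^{s+1}$, uniformly in $N$.

**Lemma 4.1.** For $x\ge2$, uniformly in $N$ and $W\in\mathcal W$,

$$
\frac{q_W(x)}{g(x)}=\frac{Z_{N-1}}{Z_N}+(\varphi_W*g)(x)+O\big(e^{-(x-2)^2}\big).
$$

*Proof.* Put $f=e^{-W/N}-1$, so that $|f|\le N^{-1}\mathbf 1_{[-1,1]}$. The one-particle marginal of $\pi_n$ is

$$
q_n(x)=g(x)\frac{Z_{n-1}}{Z_n}\int\prod_{j<n}\big(1+f(x-x_j)\big)\,d\pi_{n-1}. \tag{4.1}
$$

Write $f_j=f(x-x_j)$. The product differs from $1$ by at most $C\sum_j|f_j|$, and from $1+\sum_jf_j$ by at most $C\sum_{i<j}|f_if_j|$. The bounds on the marginals therefore give, for $x,y\ge1$,

$$
q_{N-1}(y)=g(y)\frac{Z_{N-2}}{Z_{N-1}}\Big(1+O\big(e^{-(y-1)^2/2}\big)\Big),
$$

$$
\frac{q_N(x)}{g(x)}=\frac{Z_{N-1}}{Z_N}\Big(1+(N-1)(f*q_{N-1})(x)\Big)+O\big(e^{-(x-1)^2}\big).
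$$

Substituting the first formula into the second proves the lemma. ∎

**Lemma 4.2.** There is an absolute constant $R_0\in(0,1/4]$ such that, if $R\le R_0$ and $W_1,W_2\in\mathcal W$, then

$$
\|W_1'-W_2'\|_{L^2}\le C\|\varphi_{W_1}'-\varphi_{W_2}'\|_{L^2}.
$$

*Proof.* All constants in this proof are absolute. Put $D=W_2-W_1$, so that $\|D\|_\infty\le C\|D'\|_{L^2}$. We have $Z_n/Z_{n-1}=\int J\,d\pi_{n-1}$, where

$$
J(x)=\int\exp\Big(-\frac1N\sum_{j<n}W(y-x_j)\Big)\gamma(dy).
$$

Along $W=W_1+\lambda D$, the derivative of this ratio is

$$
\int\partial_\lambda J\,d\pi_{n-1}-\operatorname{Cov}_{\pi_{n-1}}\Big(J,\ \frac1N\sum_{i<j<n}D(x_i-x_j)\Big).
$$

The first term is at most $C\|D\|_\infty$. In the covariance, $|\nabla J|\le CN^{-1/2}$. The gradient of the second function has $L^2(\pi_{n-1})$ norm at most $C\sqrt N\|D'\|_{L^2}$, by the bound on the two-particle marginal. By the Poincaré inequality, the derivative is at most $C\|D'\|_{L^2}$. So the values of $Z_N/Z_{N-2}$ at $W_1$ and $W_2$ differ by at most $C\|D'\|_{L^2}$.

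Now let $F_W=N(e^{-W/N}-1)=\frac N{N-1}\frac{Z_N}{Z_{N-2}}\varphi_W$. Then $W'=-F_W'/(1+F_W/N)$ and $\|\varphi_W'\|_{L^2}\le CR$. Consequently

$$
\|D'\|_{L^2}\le C\|F_{W_1}'-F_{W_2}'\|_{L^2}\le C\|\varphi_{W_1}'-\varphi_{W_2}'\|_{L^2}+CR\|D'\|_{L^2}.
$$

For small $R$ the last term can be absorbed. ∎

**Proposition 4.3.** Let $R\le R_0$ and $W_1,W_2\in\mathcal W$. If $r$ is large and $\|q_{W_1}-q_{W_2}\|_\infty\le e^{-9r^2}$, then

$$
\|W_1'-W_2'\|_{L^2}\le C\,(r^{-2}\log r)^s .
$$

*Proof.* Put

$$
\varphi=\varphi_{W_1}-\varphi_{W_2},\qquad \psi(y)=\varphi(y)e^{-y^2/2},\qquad E(z)=\int\psi(y)e^{zy}\,dy.
$$

For real $x$ we have $E(x)=(\varphi*g)(x)/g(x)$. Lemma 4.1 at $x=3r$ shows that the two values of $Z_{N-1}/Z_N$ differ by at most $e^{-4r^2}$. For $x\in[r,2r]$ the same lemma then gives

$$
|E(x)|\le Ce^{x^2/2}\big(e^{-7r^2}+e^{-4r^2}+e^{-(x-2)^2}\big)\le e^{-r^2/3}.
$$

Let $n=\lfloor r^2/(6\log r)\rfloor$ and $\Omega=n/100$. Let $P$ be the Taylor polynomial of $E$ at $0$ of degree $n$. As $\psi$ is bounded and supported in $[-1,1]$, we have $|E(z)-P(z)|\le C(e|z|/n)^n$ for $|z|\le n/2$.

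By Bernstein's inequality, a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $(2|w|+1)^n$ at $w\in\mathbb C$. We rescale this to $[r,2r]$ and use $7r\le\Omega\le r^2/5$. For $|z|\le\Omega$ it gives

$$
|E(z)|\le\Big(\frac{5\Omega}r\Big)^n\Big(e^{-r^2/3}+C\Big(\frac{2er}n\Big)^n\Big)+C\Big(\frac e{100}\Big)^n\le e^{-r^2/6}+C\Big(\frac e{10}\Big)^n\le Ce^{-n}.
$$

On the imaginary axis, $E$ is the Fourier transform of $\psi$. By Plancherel's theorem,

$$
\|\psi'\|_{L^2}\le C\Omega^{3/2}e^{-n}+\Omega^{-s}\|\psi^{(s+1)}\|_{L^2}\le Cn^{-s}.
$$

Since $\|\varphi'\|_{L^2}\le C\|\psi'\|_{L^2}$, Lemma 4.2 concludes the proof. ∎

**Theorem 4.4.** Consider (1.2) under Assumption 1.1 with $R\le R_0$, and fix a sampling step $\tau>0$. For every $N\ge2$ there is an estimator, based on $N$ and on $(Y_{i\tau})_{1\le i\le T/\tau}$, such that for $T\ge T_0$,

$$
\sup_{W\in\mathcal W}\mathbb E\|\widehat W'-W'\|_{L^2(\rho_W)}\le C\Big(\frac{\log\log T}{\log T}\Big)^s .
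$$

Here $C$ and $T_0$ depend only on $s,R,\tau$. Consequently,

$$
\mathcal R(T,N)=(\log T)^{-s+o(1)}\qquad\text{as }T\to\infty
$$

if $N\ge2$ is fixed, if $N=(\log T)^{o(1)}$, or if $N\ge T$.

*Proof.* Let $\mu$ be the empirical measure of the samples. Let $X^*$ be a stationary solution driven by the same noise as $X$, with an independent initial condition of law $\pi_N$. Contraction and exchangeability give $\mathbb E|Y_t-X_t^{*(1)}|^2\le Ce^{-t}$. By the Poincaré inequality, stationary correlations decay at least like $e^{-t/2}$. Thus $\mathbb E|\int f\,d\mu-\int fq_W|\le CT^{-1/2}$ for every $1$-Lipschitz $f$.

With $\mathcal F$ the Fourier transform, set

$$
d(\mu,\mu')=\int|\mathcal F\mu(\xi)-\mathcal F\mu'(\xi)|\,(1+|\xi|)^{-3}d\xi .
$$

Then $\mathbb E\,d(\mu,q_W)\le CT^{-1/2}$. Fix a sequence that is dense in $\mathcal W$ for the uniform norm. Let $\widehat W$ be its first element that minimizes $d(\mu,q_{\,\cdot})$ up to $1/T$. By the triangle and Markov inequalities, $d(q_{\widehat W},q_W)\le T^{-1/4}$ outside an event of probability at most $CT^{-1/4}$.

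By (4.1), $q_W/g$ is bounded in $C^2$ uniformly in $N$, so $|\mathcal Fq_W(\xi)|\le C\xi^{-2}$. Splitting the Fourier inversion integral at $|\xi|=T^{1/16}$ gives $\|q_{\widehat W}-q_W\|_\infty\le CT^{-1/16}$ outside that event. We then apply Proposition 4.3 with $9r^2=(\log T)/17$, together with (1.3). On the exceptional event the loss is at most $2R$.

The last statement follows by combining this bound with Theorem 3.6. ∎

## 5 Conclusion

For the system (1.2), the term $N^{-1/2}$ in (1.1) is not an obstruction to consistency: if $N$ is known and $R$ is small, the kernel can be learned at every system size. The dependence on $T$, however, cannot be made polynomial on the classes $\mathcal W$. For fixed $N$ and small $R$, the whole continuous trajectory improves on the empirical distribution of low-frequency samples by at most a power of $\log\log T$ in the minimax risk.

We have not determined that power of $\log\log T$. For intermediate sizes, such as $N=\log T$, we only know that the exponent of $1/\log T$ lies between $s$ and $3s/2$. The loss comes from the factor $\sqrt v$ in Proposition 2.3, which appears because all the hidden particles are dilated about the same random path. Finally, the complex dilation uses the Gaussian reference dynamics, and we make no claim for other confining potentials.
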